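# HOW INEXACT CAN THE PSEUDO-INVERSE BE? SHARP LIMITS FOR THE APPROXIMATE PROJECTED GENERALIZED GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The approximate projected generalized gradient (APGG) method of Chen and Gu recovers sparse signals using a crude approximation of the pseudo-inverse of the $M\times N$ sensing matrix. Its guarantee requires the range of that approximation to be exactly the row space. This paper determines how far the requirement can be relaxed. For every signal that basis pursuit recovers, we identify a critical angle. If the range is tilted by less, the error remains linear in the step size and the noise, with no bias term, provided that these and the non-convexity are small. For generic matrices, the guarantee fails at the critical angle from a suitable starting point.

We evaluate the angle when $N/M\to\infty$ and $L=\ln(N/M)\le\sqrt M$. For a Gaussian matrix and a fixed $K$-sparse signal with $\lim 2KL/M<1$, it is asymptotic to $(\sqrt M-\sqrt{2KL})/\sqrt N$, and both success and failure are proved from the approximate least squares solution. For $K=o(M/L)$, no matrix does asymptotically better on all $K$-sparse signals. For random sign matrices and sufficiently small $KL/M$, the angle is smaller by a factor of order $\sqrt L$.

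***Index Terms*—** Sparse recovery, approximate pseudo-inverse, mismatched adjoint, weakly convex penalty, phase transition.

## 1. INTRODUCTION

Compressive sensing seeks a $K$-sparse vector $x^*\in\mathbb R^N$ from the measurements

$$y=Ax^*+e,\qquad \|e\|_2\le\varepsilon, \tag{1}$$

where $A$ has full row rank $M<N$. A common approach is to solve

$$\min J(x)\ \text{ subject to }\ y=Ax \tag{2}$$

for a sparsity-inducing penalty $J$. The choice $J=\|\cdot\|_1$ is *basis pursuit* (BP).

Chen and Gu [1, 2] treat weakly convex penalties by APGG, which alternates gradient steps with approximate projections. The pseudo-inverse $A^\dagger$ is replaced by a fixed matrix $X$, both in the projections and in the initial least squares (LS) solution. Under a null space condition and below a non-convexity threshold, they bound the error linearly in the step size and the noise whenever

$$X=A^{\mathrm T}B\ \text{ for some }B,\qquad \|I-AX\|_2\le\zeta<1. \tag{3}$$

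The second condition is generous, but the first is an exact algebraic constraint. It is generally lost when $X$ is rounded or sparsified, or is built from a back-projector that is not the exact adjoint of $A$. The precision $\zeta$ does not detect this loss, which leads to the following question.

> **Question**. *How far may the range of $X$ be tilted from the row space of $A$ before APGG loses its guarantee?*

> **Answer**. *For generic $A$, exactly up to the smallest angle between the row space and an $\ell_1$ subgradient at a wrong solution of $Ax=Ax^*$.*

We call the tangent of this angle the *tolerance* $\omega$. Table 1 lists its values. The Gaussian and random sign ensembles have tolerances of different orders, although at proportional sizes they share the same BP phase transition [3].

Table 1. The Tolerance (the last two rows assume regime (12))

| Sensing matrix | Signal | $\omega$ |
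|---|---|---|
| arbitrary | worst 1-sparse | at most $\sqrt{M/(N-M)}$ |
| Gaussian | fixed | $(1+o(1))(\sqrt M-\sqrt{2KL})/\sqrt N$ |
| random signs | fixed, $KL/M$ small | $\Theta(\sqrt{M/(NL)})$ |

**Relation to prior work:** The inexact projections of [4] become exact in the limit. Analyses of proximal methods with a mismatched adjoint [5, 6] give convergence to a perturbed point and bound its bias. Thresholding methods can recover exactly with a general back-projector under sufficient conditions of restricted isometry type [7, 8]. For subgradient methods, the closest result is that of Nedić and Bertsekas [9]: errors smaller than the sharpness constant of the objective do not prevent convergence (see [10] for sharp weakly convex objectives). For Gaussian matrices, that principle misses the true tolerance by a factor asymptotic to $\sqrt{2L}$. For random signs, we show that it gives the right order.

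Several ingredients are known. Our Gaussian counterexample uses the angle between the null space and the descent cone, a standard condition measure [11, 12]. What is new is that APGG converges all the way up to this obstruction. The difference between Gaussian and sign polytopes is studied in [13, 14], and the use of half-space counts for such polytopes appears in [15]. The compactness argument in Theorem 1 follows the differential inclusion method [16], and the energy in the proof of Theorem 2 is related to the Moreau envelope analysis of [17].

## 2. PENALTIES AND APGG WITH A GENERAL APPROXIMATE PSEUDO-INVERSE

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\operatorname{sgn}(0)=0$. The signal $x^*\ne0$ has support $T$, and $x_{\min}=\min_{i\in T}|x_i^*|$. The orthogonal projectors onto the row space and the null space are $P=A^\dagger A$ and $\Pi=I-P$.

### 2.1. Weakly Convex Penalties

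Let $J(x)=\sum_iF(x_i)$ with $F$ as in [1, Definition 1]. Thus $F$ is even and not identically zero, and $F(0)=0$. On the positive half-line, $F$ is non-decreasing and $F(t)/t$ is non-increasing. Finally, $F(t)+\eta t^2$ is convex on $[0,\infty)$ for some $\eta\ge0$.

We rescale $F$ and the step size so that $F'(0+)=1$, and call $\eta$ the non-convexity. The $\ell_1$ norm has $\eta=0$. As in [1], the entries of $\nabla J(x)$ are generalized gradients $f(x_i)$, with $f(0)=0$.

For $t>0$, the monotonicity assumptions give $0\le f(t)\le F(t)/t\le1$, and convexity gives $f(t)+2\eta t\ge1$. Hence

$$\|\nabla J(x)\|_\infty\le1,\qquad \|\nabla J(x)-\operatorname{sgn}(x)\|\le2\eta\|x\|. \tag{4}$$

### 2.2. The Iteration and Its Mismatch

Let $X\in\mathbb R^{N\times M}$ be any matrix with $\|I-AX\|\le\zeta<1$. With step size $\kappa>0$, APGG is

$$x(n+1)=Xy+(I-XA)\big(x(n)-\kappa\nabla J(x(n))\big). \tag{5}$$

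The *LS start* is $x(0)=Xy$. Define

$$X_0=X(AX)^{-1},\qquad E=X_0A-P,\qquad Q=I-X_0A=\Pi-E.$$

**Definition 1.** *The mismatch of $X$ is $\theta=\|E\|$.*

We have $E=\Pi EP$, and the range of $X$ is the graph of $E$ over the row space. So $\theta$ is the tangent of the largest principal angle between the two spaces, and $\theta=0$ exactly when $X=A^{\mathrm T}B$. Also $\|Q\|\le\sqrt{1+\theta^2}$ and $\|X_0\|\le\sqrt{1+\theta^2}\,\|A^\dagger\|$.

Every matrix $E$ with $E=\Pi EP$ arises from the exact right inverse

$$X=(I+E)A^\dagger. \tag{6}$$

All our counterexamples have this form, so they have $\zeta=0$. The next lemma separates the effects of $\zeta$ and $\theta$.

**Lemma 1.** *The vectors $h_n=Q(x(n)-x^*)\in\ker A$ satisfy $h_{n+1}=h_n-\kappa Q\nabla J(x(n))$. There is an index $n_0$ such that, for $n\ge n_0$,*

$$\|x(n)-x^*-h_n\|\le p:=\|X_0\|\Big(\varepsilon+\frac{\kappa\sqrt N\|A\|}{1-\zeta}\Big). \tag{7}$$

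*Moreover, $n_0\kappa\to0$ as $\kappa\to0$, uniformly over bounded $x(0)$ and $y$.*

## 3. MAIN CONTRIBUTIONS

Theorem 1 identifies the tolerance, and Theorem 2 gives a guarantee with explicit error constants. Theorem 3 limits the tolerance of every matrix. Theorems 4 and 5 evaluate it for the two random ensembles. The proofs are in Section 4.

Call $x^*$ *recoverable* if it is the unique BP solution for $y=Ax^*$. The null space condition of [1] implies this, by [2, Theorem 2]. Put $\phi(h)=\|x^*+h\|_1-\|x^*\|_1$. Since $\phi$ is convex and polyhedral, $x^*$ is recoverable exactly when

$$\phi(h)\ge s\|h\|\quad\text{for all }h\in\ker A \tag{8}$$

holds for some $s>0$. Necessarily $s\le\sqrt N$.

Let $\mathcal G$ be the set of all $g\in[-1,1]^N$ such that $\langle g,x\rangle=\|x\|_1$ for some $x\ne x^*$ with $Ax=Ax^*$. It is a finite union of faces of the cube. For such $g$ and $x$ we have $\langle g,x-x^*\rangle\ge\phi(x-x^*)$, so $\|\Pi g\|\ge s$. The tolerance is

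$$\omega(A,x^*)=\min_{g\in\mathcal G}\frac{\|\Pi g\|}{\|Pg\|}\ \ge\ \frac{s}{\sqrt N}. \tag{9}$$

We set $\omega=0$ if $x^*$ is not recoverable.

**Theorem 1.** *Let $x^*$ be recoverable.*

*1) Suppose that $\zeta<1$ and $\theta<\omega$. For each $M_0$ there are $C,\delta_0>0$, depending on $A,X,x^*,M_0$, such that*

$$\limsup_{n\to\infty}\|x(n)-x^*\|\le C(\kappa+\varepsilon)$$

*whenever $\|x(0)-x^*\|\le M_0$ and $\eta,\kappa,\varepsilon\le\delta_0$.*

*2) Suppose that, for every solution $x\ne x^*$ of $Ax=Ax^*$, the columns of $A$ on the support of $x$ span $\mathbb R^M$. Then there are a right inverse $X$ with $\theta=\omega$ and a solution $x^\circ\ne x^*$ with the following property. For all sufficiently small $\kappa$, noiseless APGG with the $\ell_1$ penalty, started at $x^\circ$, stays within $O(\kappa)$ of $x^\circ$ forever.*

The hypothesis in part 2 is generic: for fixed $x^*$, it holds for almost every $A$. Indeed, almost surely any $M$ columns are independent, and fewer than $M$ columns span $Ax^*$ only if they include those in $T$.

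The constant in part 1 comes from compactness. It can be made explicit using numbers $a,b\ge0$ such that

$$\|Pg\|\le a+b\|\Pi g\|\quad\text{for all }g\in[-1,1]^N. \tag{10}$$

Together, (8) and (10) give $\omega\ge(a/s+b)^{-1}$.

**Theorem 2.** *Assume (8), (10), $\zeta<1$ and $\theta\le1$. Put $W=s+\theta\sqrt N$ and $R=3\|x^*\|+2b\|Px^*\|$, and suppose that*

$$\Delta:=s-\theta a-3\theta bW>0,\qquad \eta\le\frac{\Delta}{8R}.$$

*Then for all sufficiently small $\kappa$ and $\varepsilon$, APGG from the LS start satisfies*

$$\limsup_{n\to\infty}\|x(n)-x^*\|\le\frac{132(1+b)N^{3/2}}{s^2\Delta}\big(p+2\sqrt N\kappa\big). \tag{11}$$

The choice $a=\sqrt N$, $b=0$ is always valid. It gives the condition $\theta<s/\sqrt N$, which is what the principle of [9] yields. Better choices exist when long vectors in the row space are far from the cube.

**Theorem 3.** *For every $A$ there are an index $j$ and a right inverse $X$ with $\theta\le\sqrt{M/(N-M)}$ such that APGG from the LS start has $x_j(n)=0$ for all $n$. This holds for every penalty, step size and measurement vector.*

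For the random ensembles, $x^*$ is deterministic with exactly $K$ non-zero entries, and

$$\frac NM\to\infty,\qquad L=\ln\frac NM\le\sqrt M,\qquad \frac{2KL}{M}\to\tau^2,\quad 0\le\tau<1. \tag{12}$$

"With high probability" means with probability tending to one.

**Theorem 4.** *Let $A$ have independent $\mathcal N(0,1)$ entries, and assume (12). Then $\omega\sqrt{N/M}\to1-\tau$ in probability. Furthermore, for each $\delta>0$ there is $c=c(\tau,\delta)>0$ such that, with high probability, the following hold from the LS start for all penalties with $\eta\|x^*\|\le c\sqrt{M/L}$.*

*1) For every $X$ with $\zeta<1$ and $\theta\le(1-\tau-\delta)\sqrt{M/N}$, and all sufficiently small $\kappa$ and $\varepsilon$,*

$$\limsup_{n\to\infty}\|x(n)-x^*\|\le\Big(\frac NM\Big)^2\Big(\frac{\varepsilon}{\sqrt N}+\frac{\kappa\sqrt N}{1-\zeta}\Big).$$

*2) There is a right inverse $X$ with $\theta\le(1-\tau+\delta)\sqrt{M/N}$ such that, without noise and for every $\kappa>0$,*

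$$\limsup_{n\to\infty}\|x(n)-x^*\|\ge x_{\min}.$$

In Theorem 4, the mismatch may be replaced by the relative error $\|X-A^\dagger\|/\|A^\dagger\|$. To see this, put $\beta=\|A\|\|X-A^\dagger\|$. If $\beta<1$, then $\|I-AX\|\le\beta$ and $\theta\le\beta/(1-\beta)$. Conversely, (6) gives $\|X-A^\dagger\|\le\theta\|A^\dagger\|$. Finally, $\|A\|\|A^\dagger\|\to1$ in probability.

**Corollary 1.** *Let $\omega_K(A)$ be the infimum of $\omega(A,x^*)$ over non-zero $K$-sparse signals. Every $A$ has $\omega_K(A)\le\sqrt{M/(N-M)}$. Under (12) with $\tau=0$, a Gaussian matrix has $\omega_K(A)\sqrt{N/M}\to1$ in probability.*

Gaussian matrices are therefore optimal in this regime, including the constant. Random sign matrices do not attain even the order.

**Theorem 5.** *There are absolute constants $\tau_0,c,C>0$ with the following property. Let $A$ have independent uniform $\pm1$ entries, and assume (12) with $\tau\le\tau_0$. Then with high probability*

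$$c\sqrt{M/(NL)}\le\omega\le C\sqrt{M/(NL)}.$$

*Moreover, for some right inverse with $\theta\le C\sqrt{M/(NL)}$, APGG with the $\ell_1$ penalty diverges to infinity for every step size in each of these cases:*

*1) without noise, from suitable feasible points arbitrarily close to $x^*$;*

*2) from the LS start, for suitable measurement vectors $y$ of arbitrarily small norm.*

## 4. PROOFS

### 4.1. Proof of Lemma 1

The recursion for $h_n$ follows from $QX=0$. The residual $r_n=y-Ax(n)$ obeys $r_{n+1}=(I-AX)(r_n+\kappa A\nabla J(x(n)))$. As in [1, Theorem 1], this gives

$$\|r_n\|\le\zeta^n\|r_0\|+\kappa\sqrt N\|A\|\frac{\zeta}{1-\zeta}.$$

Let $n_0$ be the least positive integer with $\zeta^{n_0}\|r_0\|\le\kappa\sqrt N\|A\|$. Then $n_0=O(\ln(1/\kappa))$ as $\kappa\to0$, and (7) follows from $x(n)-x^*-h_n=X_0(e-r_n)$. ∎

### 4.2. Proof of Theorem 1

*Part 1.* Every $g\in\mathcal G$ satisfies

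$$\langle g,Qg\rangle\ge\|\Pi g\|^2-\theta\|\Pi g\|\|Pg\|\ge c_0:=(1-\theta/\omega)s^2>0. \tag{13}$$

Fix $R_0>\sqrt N\|Q\|M_0$. We claim that some $\delta>0$ has the following property. Suppose that $0<r\le R_0$, $\eta\le\delta$, $\kappa+p\le\delta r$, $n\ge n_0$ and $\phi(h_n)\le r$. Then, with $m=\lceil r/(c_0\kappa)\rceil$,

$$\max_{0\le j\le m}\phi(h_{n+j})\le2r,\qquad \phi(h_{n+m})\le r/2. \tag{14}$$

Otherwise, take a sequence of counterexamples with $\delta\to0$. On $[0,1+1/c_0]$, let $H$ interpolate the values $H(j\kappa/r)=h_{n+j}/r$ linearly. Let $G$ equal $\nabla J(x(n+j))$ on $[j\kappa/r,(j+1)\kappa/r)$. Then $H'=-QG$, $\|G\|_\infty\le1$ and $\|H(0)\|\le1/s$.

Along a subsequence, $r\to r_\infty$, $H\to H_\infty$ uniformly, and $G\to G_\infty$ weakly in $L^2$. Hence $H_\infty'=-QG_\infty$. If $r_\infty>0$, put $r'=r_\infty$. Otherwise choose $r'>0$ with $r'\max_t\|H_\infty(t)\|<x_{\min}$. Let $u(t)=x^*+r'H_\infty(t)$.

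Whenever $u_i(t)\ne0$, the $i$th coordinate of the corresponding iterate eventually has the sign of $u_i(t)$. If $r_\infty>0$, this holds because the iterate tends to $u(t)$, by (7). If $r_\infty=0$, it holds because $x_i\to x_i^*$ on $T$ and $x_i/r\to H_{\infty,i}(t)$ off $T$.

These iterates are bounded and $\eta\to0$, so (4) gives $G_i(t)\to\operatorname{sgn}(u_i(t))$ at such $t$. By dominated convergence, $G_\infty(t)$ is an $\ell_1$ subgradient at $u(t)$ for almost every $t$.

Next, $\phi(rH)/r$ tends uniformly to $\psi=\phi(r'H_\infty)/r'$. When $r_\infty=0$, this uses the positive homogeneity of $\phi$ on the ball of radius $x_{\min}$. Since $u_i'=0$ almost everywhere on $\{u_i=0\}$, (13) gives

$$\psi'=\langle G_\infty,H_\infty'\rangle=-\langle G_\infty,QG_\infty\rangle\le-c_0$$

almost everywhere on $\{\psi>0\}$. Thus $\psi(t)\le(1-c_0t)_+$. As $m\kappa/r\to1/c_0$, (14) holds far along the subsequence. This contradiction proves the claim.

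For small $\kappa$ and $\varepsilon$, Lemma 1 gives $\phi(h_{n_0})\le R_0$ and $\kappa+p\le\delta R_0$. Apply (14) successively with $r=\max\{2^{-j}R_0,(\kappa+p)/\delta\}$ for $j=0,1,\dots$. This yields $\limsup\phi(h_n)\le2(\kappa+p)/\delta$, and (7) and (8) complete the proof.

*Part 2.* First, $\omega$ is finite. For a small non-zero $h\in\ker A$, the vectors $\operatorname{sgn}(x^*\pm h)\in\mathcal G$ average to $\operatorname{sgn}(x^*)$. This vector is not in $\ker A$, because $x^*$ is recoverable.

Let $g^\circ$ attain (9), with associated solution $x^\circ$, and put $Z=\{i:|g_i^\circ|<1\}$. Then $x^\circ_Z=0$. We may assume that $x_i^\circ\ne0$ for all $i\notin Z$. Indeed, we can move any offending coordinate slightly in the direction $g_i^\circ$, and restore feasibility by a small change on the support of $x^\circ$.

Put $w=\Pi g^\circ$. Small changes of $g^\circ$ on $Z$ remain in $\mathcal G$, where $\|\Pi g\|^2-\omega^2\|Pg\|^2$ is minimized at $g^\circ$. Differentiating gives

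$$w_Z=\omega^2(Pg^\circ)_Z. \tag{15}$$

Take $E=w(Pg^\circ)^{\mathrm T}/\|Pg^\circ\|^2$ in (6). Then $\theta=\omega$ and $Qg^\circ=0$. By (15), every $d$ supported on $Z$ satisfies $Qd=\Pi'd$, where

$$\Pi'=\Pi-ww^{\mathrm T}/\|w\|^2.$$

The point of (15) is that $\Pi'$ is an *orthogonal* projector.

Let $\mathcal V=\{\Pi'd:\operatorname{supp}d\subset Z\}$. If $l=\Pi'd\in\mathcal V$ vanishes on $Z$, then $\|l\|^2=\langle l,d\rangle=0$. Hence, for some $c'>0$,

$$\sum_{i\in Z}\big(|l_i|-g_i^\circ l_i\big)\ge c'\|l\|\quad\text{for all }l\in\mathcal V.$$

Suppose that $x(n)=x^\circ+l$ with $l\in\mathcal V$ and $\|l\|<\min_{i\notin Z}|x_i^\circ|$. Then $d=\operatorname{sgn}(x(n))-g^\circ$ is supported on $Z$. The next displacement is $l^+=l-\kappa\Pi'd\in\mathcal V$, and

$$\|l^+\|^2\le\|l\|^2-2c'\kappa\|l\|+4N\kappa^2.$$

So the norm cannot increase when $\|l\|\ge2N\kappa/c'$, and each step has length at most $2\sqrt N\kappa$. For small $\kappa$, induction from $l=0$ gives $\|l\|\le(2N/c'+2\sqrt N)\kappa$ at all times. ∎

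### 4.3. Proof of Theorem 2

A single gradient may have a large row space component. We therefore apply (10) to a moving average of the gradients, and control its null space component by an energy estimate.

Write $f_n=\nabla J(x(n))$ and $g_n=\operatorname{sgn}(x(n))$, and put

$$\mu=\frac{2\sqrt Np+4N\kappa}{s^2},\qquad \lambda=\frac\kappa\mu\le\frac14.$$

Note that $p\le\mu\sqrt N/2$. Set $\bar f_{n_0}=f_{n_0}$ and $\bar f_{n+1}=(1-\lambda)\bar f_n+\lambda f_n$, and define $\bar g_n$ likewise. Let

$$v_n=-Q\bar f_n,\qquad z_n=h_n-\mu v_n.$$

Both lie in $\ker A$, and $\|v_n\|\le\sqrt{2N}$. We drop the index $n$ and write $+$ for $n+1$. Lemma 1 gives

$$v^+=v-\lambda(v+Qf),\qquad z^+=z+\kappa v=(1-\lambda)z+\lambda h.$$

Assume for now that $\|x(j)\|\le R$ for $n_0\le j\le n$. By (4), both $\|f-g\|$ and $\|\bar f-\bar g\|$ are then at most $\Delta/4$. We also use

$$\langle g_j,u\rangle\ge\|u\|_1-2\sqrt N\|u-x(j)\|\quad\text{for all }u. \tag{16}$$

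*Step 1: the energy.* Let $U=\phi(z)+\mu\|v\|^2/2$. Convexity, (7) and (16) give

$$\phi(z^+)-\phi(z)\le\lambda\big(\phi(h)-\phi(z)\big)\le\kappa\langle g,v\rangle+2\lambda\sqrt Np.$$

Expanding the square gives

$$\frac\mu2\big(\|v^+\|^2-\|v\|^2\big)\le-\kappa\|v\|^2-\kappa\langle v,Qf\rangle+4\lambda N\kappa.$$

The two error terms sum to $\kappa s^2$. Also $\langle v,g-Qf\rangle=\langle v,g-f+Ef\rangle\le W\|v\|$. Therefore

$$U^+-U\le\kappa\big(s^2+W\|v\|-\|v\|^2\big)\le\kappa W(2W-\|v\|). \tag{17}$$

*Step 2: the distance.* The vector $\bar g_n$ is a convex combination of the $g_j$ with $n_0\le j\le n$, in which the mean of $n-j$ is at most $1/\lambda$. Moreover,

$$\|x^*+z_n-x(j)\|\le\big(\mu+(n-j)\kappa\big)\sqrt{2N}+p.$$

Averaging (16) with $u=x^*+z$ gives

$$\langle\bar g,z\rangle\ge\phi(z)-2\sqrt N\big(2\mu\sqrt{2N}+p\big)\ge s\|z\|-7N\mu.$$

Since $\Pi\bar f=E\bar f-v$, we have $\|\Pi\bar f\|\le W+\|v\|$. By (10), $\|E\bar f\|\le\theta a+\theta b(W+\|v\|)$. Now use $\langle z,v\rangle=-\langle z,\bar f\rangle+\langle z,E\bar f\rangle$ and

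$$\|z^+\|\le\|z\|+\frac{\kappa\langle z,v\rangle+\kappa^2N}{\|z\|}.$$

For $z\ne0$, these yield

$$\|z^+\|-\|z\|\le\kappa\Big(-s+\frac\Delta4+\theta a+\theta b(W+\|v\|)+\frac{8N\mu}{\|z\|}\Big). \tag{18}$$

*Step 3: combination.* Let $V=\|z\|+(\theta b/W)U$ and $R_1=32N\mu/\Delta$. The terms in $\|v\|$ cancel between (17) and (18), so $V^+\le V-\kappa\Delta/2$ whenever $\|z\|\ge R_1$.

Since $\theta/W\le1/\sqrt N$, we have $\|z\|\le V\le(1+b)\|z\|+b\mu\sqrt N$. If $\|z\|<R_1$, then $\|z^+\|\le R_1+\mu\sqrt N$. As $R_1\ge32\mu\sqrt N$, in both cases

$$V^+\le\max\{V-\kappa\Delta/2,\ 2(1+b)R_1\}. \tag{19}$$

Also $\|x(n)-x^*\|\le V_n+2\mu\sqrt N$.

It remains to justify the bound on $\|x(j)\|$. The LS start has $h_0=-Qx^*$ and $x^*+h_0=(P+E)x^*$, so $\phi(h_0)\le\sqrt{2N}\|Px^*\|$. As $\kappa,\varepsilon\to0$, we have $\mu\to0$ and $z_{n_0}\to h_0$. Hence

$$V_{n_0}\le\sqrt2\big(\|x^*\|+b\|Px^*\|\big)+o(1).$$

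For small $\kappa$ and $\varepsilon$, (19) therefore preserves $\|x(n)\|\le R$ by induction. It then gives $\limsup\|x(n)-x^*\|\le66(1+b)N\mu/\Delta$, which is (11). ∎

### 4.4. Proof of Theorem 3

For any $d$ with $\Pi d\ne0$, take $E=-\Pi d\,(Pd)^{\mathrm T}/\|\Pi d\|^2$ in (6). Then $d^{\mathrm T}X=0$, and

$$\theta=\frac{\|Pd\|}{\|\Pi d\|},\qquad \langle d,x(n+1)\rangle=\langle d,x(n)\rangle-\kappa\langle d,\nabla J(x(n))\rangle. \tag{20}$$

Since $P$ has trace $M$, some $j$ has $P_{jj}\le M/N$. Let $d$ be the $j$th coordinate vector. Then $\theta^2=P_{jj}/(1-P_{jj})\le M/(N-M)$. Finally, $x_j(0)=0$ and $f(0)=0$, so $x_j(n)=0$ for all $n$. ∎

### 4.5. Proofs of Theorem 4 and Corollary 1

We use the relative Vapnik–Chervonenkis inequality [18]. Take $N$ independent points with law $\pi$ in dimension at most $M$, and let $\pi_N$ be their empirical law. The probability that some half-space $H$ has $\pi(H)-\pi_N(H)>u\sqrt{\pi(H)}$ is at most

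$$4\big(2\mathrm eN/(M+1)\big)^{M+1}\mathrm e^{-Nu^2/4}.$$

Taking $u=\frac12(M/N)^{(1-\nu)/2}$ proves the following.

**Lemma 2.** *Fix $\nu\in(0,1)$ and assume (12). With high probability, every half-space with $\pi(H)\ge(M/N)^{1-\nu}$ contains at least $m_*=\frac M2(N/M)^\nu$ of the points.*

Let $A$ be Gaussian, with columns $A_i$, and fix a small $\nu>0$. The estimates below hold with high probability. In particular, the singular values of $A$ lie within $2\sqrt M$ of $\sqrt N$ [19].

*Step 1: the constant $s$.* Let $\gamma$ be a standard Gaussian vector. For a closed subset $\Omega$ of the unit sphere, put $w(\Omega)=\mathbb E\sup_{h\in\Omega}\langle\gamma,h\rangle$. Gordon's theorem [20, 11] states that

$$\min_{h\in\Omega}\|Ah\|\ge\sqrt{M-1}-w(\Omega)-u$$

with probability at least $1-\mathrm e^{-u^2/2}$.

Let $\Omega$ consist of the unit vectors with $\|h_{T^c}\|_1\le(1-\nu/2)\sqrt{M/(2L)}$. For $h\in\Omega$,

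$$\langle\gamma,h\rangle\le\|\gamma_T\|+(1-\nu/2)\sqrt M+\big\|(|\gamma|-\sqrt{2L})_+\big\|.$$

We have $K=o(M)$ and $\mathbb E(|\gamma_1|-t)_+^2\le2t^{-3}\mathrm e^{-t^2/2}$. So the first and last terms have expectation $o(\sqrt M)$, and $\ker A$ misses $\Omega$. Since $\phi(h)\ge\|h_{T^c}\|_1-\sqrt K\|h\|$, (8) holds with

$$s=(1-\tau-\nu)\sqrt{M/(2L)}. \tag{21}$$

*Step 2: the constants $a$ and $b$.* Put $t=\sqrt{2(1-2\nu)L}$. A standard Gaussian exceeds $t+1$ with probability $(M/N)^{1-2\nu+o(1)}$. By Lemma 2, for every $\xi\in\mathbb R^M$,

$$\#\{i:\langle A_i,\xi\rangle\ge(t+1)\|\xi\|\}\ge m_*. \tag{22}$$

Let $g\in[-1,1]^N$ and write $Pg=A^{\mathrm T}\xi$. If $\|\xi\|>1/t$, then (22) gives $(Pg-g)_i\ge\|\xi\|$ on at least $m_*$ coordinates. Thus either $\|\xi\|\le1/t$ or $\|\xi\|\le\|\Pi g\|/\sqrt{m_*}$. This proves (10) with

$$a=\frac{\|A\|}{t}=\frac{1+o(1)}{\sqrt{1-2\nu}}\sqrt{\frac N{2L}},\qquad b=2\Big(\frac NM\Big)^{(1-\nu)/2}. \tag{23}$$

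*Step 3: success.* Since $\nu$ is arbitrary, the bound $\omega\ge(a/s+b)^{-1}$ gives $\omega\ge(1-\tau-o(1))\sqrt{M/N}$.

For $\theta$ as in part 1, we have $\theta bW=O(\mathrm e^{-\nu L/2}\sqrt M)=o(\sqrt{M/L})$. Choosing $\nu$ small in terms of $\delta$ and $\tau$ gives $\Delta\ge\frac\delta2\sqrt{M/(2L)}$. Also $\|Px^*\|=(1+o(1))\sqrt{M/N}\|x^*\|$, so $R\le4\|x^*\|$. Theorem 2 therefore applies when $c$ is small. Part 1 follows from

$$\frac{(1+b)N^{3/2}}{s^2\Delta}=O\big((N/M)^{2-\nu/2}L^{3/2}\big)=o\big((N/M)^2\big)$$

and $p\le2\varepsilon/\sqrt N+2\kappa\sqrt N/(1-\zeta)$.

*Step 4: failure.* If $\tau=0$, use (20) with the coordinate vector of a fixed $j\in T$. Then $\theta=(1+o(1))\sqrt{M/N}$ and $x_j(n)=0$ for all $n$.

Let $\tau>0$ and $\sigma=\operatorname{sgn}(x^*)$, so that $\|A\sigma\|=(1+o(1))\sqrt{KM}$. Since $m_*>K$, (22) shows that the convex hull of $\{A_i:i\notin T\}$ contains the ball of radius $t$. Hence some $u$ supported off $T$ satisfies

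$$\|u\|_1=(1-\nu)K,\qquad Au=(1-\nu)Kt\,\frac{A\sigma}{\|A\sigma\|}.$$

Put $d=u-\sigma$. Then $\|d\|\ge\sqrt K$, and

$$\|Ad\|=\big(1-(1-\nu)\sqrt{1-2\nu}\,\tau+o(1)\big)\sqrt{KM}.$$

Since $\|Pd\|\le\|A^\dagger\|\|Ad\|$, the matrix in (20) has $\theta\le(1-\tau+\delta)\sqrt{M/N}$ when $\nu$ is small.

Suppose that $\limsup\|x(n)-x^*\|<x_{\min}$. Eventually $x(n)$ has the signs $\sigma$ on $T$, and $\|x(n)\|\le2\|x^*\|$. By (4),

$$\langle d,\nabla J(x(n))\rangle\le-\nu K+4\eta\sqrt K\|x^*\|\le-\nu K/2.$$

The last inequality holds for small $c$, because $\sqrt K\sim\tau\sqrt{M/(2L)}$. Then (20) gives $\langle d,x(n)\rangle\to\infty$, a contradiction. This proves part 2. By Theorem 1.1), it also gives the matching upper bound on $\omega$. ∎

Rescaling $u$ so that $Au=A\sigma$ makes $u-\sigma$ a null vector with $\|u\|_1=\|A\sigma\|/t$. Small multiples of it show that (21) is asymptotically best possible as $\nu\to0$. The bound $s/\sqrt N$ thus falls short of $\omega$ by the factor $\sqrt{2L}$ stated in Section 1.

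For Corollary 1, the upper bound follows from Theorems 1 and 3, with $x^*$ the $j$th coordinate vector. For the lower bound, apply Step 1 with $T$ empty and use $\phi(h)\ge\|h\|_1-2\sqrt K\|h\|$. When $\tau=0$, this gives (21) for all $K$-sparse signals at once, and (23) does not depend on the signal. ∎

### 4.6. Proof of Theorem 5

With high probability, every $h\in\ker A$ satisfies $\|h\|_1\ge c_1\sqrt{M/L}\,\|h\|$, for an absolute constant $c_1>0$ [21]. For small $\tau_0$, (8) then holds with $s=\frac{c_1}2\sqrt{M/L}$, and (9) gives the lower bound.

For the upper bound, we find a null vector whose signs almost agree with a row of $A$. The problem is invariant under sign changes of coordinates. After conditioning on the first row, we may therefore take it to be the all-ones vector $\mathbf 1$. The remaining parts $A_i'\in\{\pm1\}^{M-1}$ of the columns are independent and uniform.

Let $D_t=\{z:\|z\|_\infty\le1,\ \|z\|\le t\}$. Montgomery-Smith's inequality [22] gives an absolute constant $C_1\ge1$ such that, for all $\xi$ and all $t>0$,

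$$\Pr\Big(\langle\xi,A_i'\rangle\ge C_1^{-1}\max_{z\in D_t}\langle\xi,z\rangle\Big)\ge C_1^{-1}\mathrm e^{-C_1t^2}.$$

Take $t^2=L/(4C_1)$. By Lemma 2 with $\nu=1/2$, each of these half-spaces contains at least $\sqrt{MN}/2$ columns.

Let $k=\lceil50C_1^3M/L\rceil$, so that eventually $K\le k/2$. Fix a set $S_0$ of $k$ indices outside $T$, and put $S=T\cup S_0$. Since $|S|\le3k/2<\sqrt{MN}/2$, separation gives

$$\operatorname{conv}\{A_i':i\notin S\}\supset C_1^{-1}D_t. \tag{24}$$

Define $g$ to be $\operatorname{sgn}(x^*)$ on $T$, $-1$ on $S_0$, and $+1$ elsewhere. Put

$$m=-\sum_{i\in S}g_i\ge\frac k2,\qquad z=-\frac1m\sum_{i\in S}g_iA_i'.$$

The entries of $z$ are independent scaled sums of random signs, each with variance at most $6/k$. By Chebyshev's inequality, $\|z\|^2\le12M/k<t^2/C_1^2$ with high probability. Since $k\ge\sqrt M$, Hoeffding's inequality gives $\|z\|_\infty\to0$ in probability.

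So $z$ is interior to the convex hull in (24). We can write $z=\sum_{i\notin S}q_iA_i'$ with all $q_i>0$ and $\sum q_i=1$. The vector equal to $g_i$ on $S$ and to $mq_i$ off $S$ lies in $\ker A$ and has sign vector $g$. Let $v$ be its normalization to unit length.

Because $\mathbf 1$ is in the row space, $\|\Pi g\|\le\|g-\mathbf 1\|\le2\sqrt{|S|}$. In (6), take

$$E=\frac{(\Pi g+v)(Pg)^{\mathrm T}}{\|Pg\|^2}.$$

Then $Qg=-v$, and

$$\theta\le\frac{2\sqrt{|S|}+1}{\sqrt{N-4|S|}}\le C\sqrt{\frac M{NL}}.$$

From any feasible point with sign vector $g$, the $\ell_1$ iteration is $x(n)=x(0)+n\kappa v$, which diverges.

For case 1, take $x(0)=x^*+\delta v$ with any $\delta>0$. For case 2, take $y=\delta Ag$, so that $Xy=\delta(g+v)$. Case 1 and Theorem 1.1) give the upper bound on $\omega$. ∎

## 5. CONCLUSION

The row space condition in the APGG guarantee can be relaxed up to the tolerance (9), and generically no further. In regime (12), Gaussian matrices have a sharp transition from the LS start at relative pseudo-inverse error $(\sqrt M-\sqrt{2KL})/\sqrt N$. For $K=o(M/L)$, they are asymptotically optimal among all sensing matrices, while random sign matrices lose a factor of order $\sqrt L$.

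These results concern worst-case errors in $X$, and random errors may be tolerated at a larger size. The noiseless counterexample for sign matrices uses a chosen starting point, so their noiseless threshold from the LS start remains open. So does the Gaussian tolerance at a fixed ratio $M/N$.
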